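# Learning to Control Continuous-Time Linear Systems without Excitation Conditions: Minimax Regret Free of State Dimension and Stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online minimization of a quadratic cost for a linear stochastic differential equation with unknown drift matrices. Existing regret bounds require the noise or the inputs to excite every direction of the state, and they deteriorate with the state dimension. We show that neither restriction is necessary. Suppose that the optimal feedback is known to within an absolute constant. We give a policy whose expected regret is at most an absolute constant times $J\min\{T,d_U\sqrt{\tau T}\}$ at every time $T\ge\tau$. Here $d_U$ is the number of inputs, $J$ bounds the optimal average cost, and $\tau$ bounds the optimal settling time. The state dimension, the norms of the drift matrices, and the conditioning of the noise do not appear, even in lower-order terms. A matching lower bound is proved. If only an arbitrary stabilizing feedback is given, square-root regret remains attainable, independently of the state dimension and for singular noise. The policy explores with random signals whose spectrum is matched to the observed trajectory.

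**Index Terms:** Itô Process; Minimax Regret; Singular Noise; Policy Improvement; Input Design.

## I. Introduction

Linear stochastic differential equations are basic models for decision-making in continuous time. In many applications, the noise enters only a few coordinates of the state. For example, random forces act on velocities and not on positions. The state may also have very many coordinates evolving on widely different time scales, as in a discretized flexible structure. Such systems can be easy to regulate although their matrices cannot be estimated.

In discrete time, square-root regret goes back to [2]. For isotropic noise, its optimal order is $d_U\sqrt{d_XT}$ up to logarithms, where $d_X$ is the state dimension [3]; see also the lower bound in [4]. Perdomo et al. [5] remove the ambient dimension, with rates that depend on the eigenvalue decay of the noise covariance.

In continuous time, early work concerns the limiting average cost [6]. Our starting point is the theorem of Faradonbeh and Faradonbeh [1, Thm. 4]. Given a stabilization set around the true parameters, their policy has almost sure regret $O(\omega\sqrt T\log T)$. The constant $\omega$ is quadratic in the dimensions and contains $1/\lambda_{\min}(CC^\top)$, where $C$ is the noise coefficient. Positivity of this eigenvalue is described there as needed for sublinear regret. Similar rates are known for certainty equivalence [7] and Thompson sampling [8].

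Two later papers are closest to ours. Zhou, Li, and Zhang [9] obtain expected regret $O(\sqrt T)$ from sampled observations. They take $C=I$ and use a stabilizing feedback, the horizon, and bounds on the drift matrices. Sadeghi Hafshejani and Faradonbeh [10] need no initial stabilizer. They assume a lower bound on the controllability Gramian, and their guarantees involve this bound and the dimension.

This paper makes three contributions.

1. Starting from a coarse approximation of the optimal feedback, Algorithm 1 has regret of order $J\min\{T,d_U\sqrt{\tau T}\}$ (Theorem 4). The bound is uniform over the state dimension, the drift matrices, and all noise coefficients, singular or not. To our knowledge, no earlier continuous-time bound has this uniformity.
2. Any stabilizing feedback suffices for expected regret $O(\sqrt T)$ with constants free of the state dimension. It also suffices for almost sure regret $o(\sqrt T\log^\varepsilon T)$ for every $\varepsilon>0$ (Theorem 5). The latter strengthens the regret bound of [1] under weaker hypotheses.
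3. The rate in the first item is minimax optimal up to absolute constants. At long horizons it is optimal even when the noise is spread over many directions (Theorem 6).

There are three technical obstacles. The drift matrices are not identifiable, so the analysis cannot pass through their estimation errors. A new feedback may move the state into directions never seen before. Finally, resonances may lie at arbitrarily high frequencies, where a dither with a fixed spectrum has almost no energy. We address these by measuring all errors along the observed trajectory, by a change-of-feedback inequality with absolute constants, and by designing the exploration spectrum from data.

Several ingredients are known. The isometry property of optimal feedback is due to Kalman [11]. Our update approximates Kleinman's iteration [12], which is closely related to the natural policy gradient [13]. Reusing recorded signals to measure gradients is the idea of iterative feedback tuning [14]. The probes are random-phase multisines [15], and their analysis resembles that of Hutchinson's trace estimator [16].

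Section II states the problem. Sections III and IV treat stability and policy improvement. Section V presents the algorithm and its guarantees, and Section VI the lower bound. Proofs are in the appendices.

*Notation.* We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For a random object, $\|\xi\|_q=(\mathbb E\|\xi\|_F^q)^{1/q}$. The norms $\|\cdot\|_{L^1}$ and $\|\cdot\|_{L^2}$ are taken in time, and $*$ is convolution. The *gain* of a linear filter with frequency response $G$ is $\|G\|_\infty=\sup_\omega\|G(\omega)\|$. It bounds the amplification both of $L^2$ norms and of root mean squares of stationary processes. The letter $c$ denotes absolute constants, and $c_q$ constants depending only on $q$. Their values may change between occurrences.

## II. Problem Statement

The state $X_t\in\mathbb R^{d_X}$ obeys
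$$dX_t=(AX_t+BU_t)\,dt+C\,dW_t,\tag{1}$$
where $W$ is a standard Brownian motion, $X_0$ is deterministic, and $U_t\in\mathbb R^m$ with $m=d_U$. The matrices $A,B,C$ are unknown. A policy chooses a locally square-integrable input from the observed past and independent random variables.

The running cost is $X_t^\top QX_t+U_t^\top RU_t$, with known $Q,R\succ0$. Replacing $X,U$ by $Q^{1/2}X,R^{1/2}U$, we take $Q=I$ and $R=I$ throughout.

**Assumption 1 (Stabilizability).** Some $L$ makes $D_L=A+BL$ stable, meaning that all its eigenvalues have negative real parts.

Let $P\succ0$ be the stabilizing solution of $A^\top P+PA-PBB^\top P+I=0$, and put $V(x)=x^\top Px$. The optimal feedback is $L_\star=-B^\top P$, and its average cost is $\mathcal J_\star=\operatorname{tr}(C^\top PC)$. Let $(X^\star,U^\star)$ be its trajectory from the same $X_0$ under the same $W$. As in [1], the regret is
$$\mathcal R(T)=\int_0^T\big(|X_t|^2+|U_t|^2-|X^\star_t|^2-|U^\star_t|^2\big)\,dt.$$

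For a feedback $L$, write
$$\Delta_L=L-L_\star,\qquad K_L=\begin{bmatrix}I\\L\end{bmatrix},\qquad g_L(t)=e^{D_Lt}B,\qquad G_L(\omega)=(\mathrm i\omega I-D_L)^{-1}B.$$
The subscript $\star$ refers to $L=L_\star$. If $L$ is stabilizing, define
$$P_L=\int_0^\infty e^{D_L^\top t}K_L^\top K_Le^{D_Lt}dt,\qquad V_L(x)=x^\top P_Lx,\qquad \mathcal J_L=\operatorname{tr}(C^\top P_LC).$$
Let $\Sigma_L$ be the stationary state covariance under $L$. It may be singular.

Along noiseless closed-loop trajectories, $\dot V_L\le-|x|^2\le-V_L/\|P_L\|$. Applying this to an arbitrary state and to the columns of $C$ gives
$$V_L(e^{D_Lt}x)\le e^{-t/\|P_L\|}V_L(x),\qquad \|K_Le^{D_Lt}\Sigma_L^{1/2}\|_F^2\le e^{-t/\|P_L\|}\mathcal J_L.\tag{2}$$
We therefore call $\|P\|$ the optimal *settling time*.

The Riccati equation implies that every solution of $\dot x=Ax+Bu$ satisfies
$$\int_0^T(|x|^2+|u|^2)\,dt+V(x_T)=V(x_0)+\int_0^T|u-L_\star x|^2dt.\tag{3}$$
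Consequently, for stabilizing $L$,
$$P_L-P=\int_0^\infty e^{D_L^\top t}\Delta_L^\top\Delta_Le^{D_Lt}dt,\qquad \mathcal E(L):=\sqrt{\mathcal J_L-\mathcal J_\star}=\|\Delta_L\Sigma_L^{1/2}\|_F.\tag{4}$$
We measure learning by $\mathcal E(L)$. The parameter error studied in [1] cannot serve this purpose, because the data say nothing about $A$ on directions that the state never visits.

## III. Stability Analysis for Perturbed Feedback Matrices

Like the policy in [1], ours projects onto a known set. Our set consists of feedback matrices.

**Definition 1 (Feedback oracle).** A compact convex set $\mathcal S\ni L_\star$ is an *oracle of size* $\Lambda\ge1$ if every $L\in\mathcal S$ satisfies $\|\Delta_LG_\star\|_\infty\le1/8$ and $\|\Delta_L\|\le\Lambda$.

Under the input $u=Lx+v$, the frequency response from $v$ to $(x,u)$ is
$$H_L=\begin{bmatrix}G_L\\I+LG_L\end{bmatrix}.$$

**Theorem 1 (Uniform margins).** If $\|L_\circ-L_\star\|\le1/16$, then the ball $\{L:\|L-L_\circ\|\le1/16\}$ is an oracle of size one. Moreover, any two members $L,L'$ of an oracle of size $\Lambda$ are stabilizing and satisfy
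$$\|H_L\|_\infty\le\tfrac87,\qquad\|\Delta_LG_L\|_\infty\le\tfrac17,\qquad P\preceq P_L\preceq3\Lambda^2P,\tag{5}$$
$$\mathcal E(L')\le\tfrac87\|\Delta_{L'}\Sigma_L^{1/2}\|_F+\tfrac17\mathcal E(L).\tag{6}$$

Inequality (6) replaces the usual excitation condition. It evaluates a new feedback on the states generated by the old one, even when $\Sigma_L$ and $\Sigma_{L'}$ have different ranges.

An oracle can be learned from any stabilizing feedback $L_\circ$. Suppose that known numbers $\kappa\ge2$ and $\sigma>0$ satisfy
$$\|A\|,\ \|B\|,\ \|L_\circ\|,\ \|P_{L_\circ}\|\le\kappa,\qquad \operatorname{tr}(CC^\top)+|X_0|^2\le\sigma^2.\tag{7}$$

**Theorem 2 (Learning an oracle).** Under (7), for every $\delta\in(0,1)$ there is an experiment of duration at most $(\kappa m)^c$ that returns an oracle of size $2\kappa^2$ with probability at least $1-\delta$. Its expected cost and the mean square of its final state are at most $(\kappa m)^c\sigma^2\log(2/\delta)$.

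## IV. Regret Expressions and Policy Improvement

Put $\alpha_T=\int_0^T|U_t-L_\star X_t|^2dt$. Applying (3) to the difference of the two trajectories gives
$$\int_0^T\big(|X-X^\star|^2+|U-U^\star|^2\big)dt+V(X_T-X_T^\star)=\alpha_T.\tag{8}$$
Itô's formula for $V$ gives the classical identity
$$\mathcal R(T)=\alpha_T+V(X_T^\star)-V(X_T)+N_T,\qquad N_T=2\int_0^T(X-X^\star)^\top PC\,dW.\tag{9}$$
By (8), the quadratic variation of $N$ is at most $4\|P\|\mathcal J_\star\alpha_T$, and $V(X_T)\le2\alpha_T+2V(X_T^\star)$. Also, $X_T^\star$ is Gaussian with $\mathbb EV(X_T^\star)\le V(X_0)+\|P\|\mathcal J_\star$. So it suffices to control $\alpha_T$.

To improve a feedback $L$, we would like to observe its action error $\Delta_LX_t$. The following signal is a substitute. With $Y_t=K_LX_t$ and a look-ahead time $\ell>0$, let
$$\psi_t=LX_t+\int_0^\ell\Big(1-\frac s\ell\Big)\big(K_Lg_L(s)\big)^\top Y_{t+s}\,ds.\tag{10}$$

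**Theorem 3 (Policy improvement).** Let $L$ belong to an oracle. The filter $Y\mapsto\psi$ has gain at most $8/7$. If $X$ is stationary under $L$ and $M=\mathbb E[(\psi_0-\Delta_LX_0)X_0^\top]$, then every $\Theta\in\mathbb R^{m\times d_X}$ satisfies
$$|\langle M,\Theta\rangle|\le\Big(\frac{\mathcal E(L)}7+\frac{3\|P_L\|\sqrt{\mathcal J_L}}{\ell}\Big)\|\Theta\Sigma_L^{1/2}\|_F.$$

Thus, regressing $\psi_t$ on $X_t$ recovers most of the action error. The only unknown in (10) is the impulse response $g_L$, and the regression needs just one linear functional of it.

## V. Matched-Spectrum Policy

### A. Construction of the policy

The policy is given an oracle $\mathcal S$ of size $\Lambda$ and positive numbers $J,\tau$ such that
$$\mathcal J_\star\le J,\qquad\|P\|\le\tau,\qquad V(X_0)\le J\tau.\tag{11}$$
It measures time in units of $3\Lambda^2\tau$, and states and inputs in units of $\sqrt J$. These changes preserve Definition 1. In the new units, (5) gives
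$$\|P_L\|\le1,\qquad\mathcal J_L\le3\Lambda^2\quad(L\in\mathcal S),\qquad V(X_0)\le1.\tag{12}$$

An episode has a feedback $L$ and a length parameter $\ell$. Throughout it, $Y_t=K_LX_t$. The policy first records the trajectory under $L$. With the clock started at the beginning of the episode, it computes, for $0\le s\le\ell$,
$$\begin{gathered}\widehat\Sigma=\frac1{\ell^2}\int_0^{\ell^2}X_tX_t^\top dt,\qquad\widehat\Gamma(s)=\frac1{\ell^2}\int_0^{\ell^2}Y_{t+s}X_t^\top dt,\\ \Omega=\widehat\Sigma+\ell^{-1}I,\qquad Z(s)=\widehat\Gamma(s)\Omega^{-1/2}.\end{gathered}\tag{13}$$
The functional needed for the regression is
$$F^\circ=\int_0^\ell(1-s/\ell)\big(K_Lg_L(s)\big)^\top Z(s)\,ds.$$

Each of its $m$ rows is measured by a probe having the spectrum of $Z$. The functions $\varphi_j(t)=\ell^{-1/2}e^{\mathrm i\pi jt/\ell}$, for odd integers $j$, form an orthonormal basis of $L^2[0,\ell]$. Write $f_{[j]}=\int_0^\ell f\bar\varphi_j\,dt$. For $j>0$, draw independent phases $\xi_j$ uniformly from the four points $(\pm1\pm\mathrm i)/\sqrt2$, and set $\xi_{-j}=\bar\xi_j$. The probe is the real signal
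$$v=\sqrt\ell\sum_j\xi_j\|Z_{[j]}\|_F\,\varphi_j.\tag{14}$$
It is added to input coordinate $a$ during a block of length $\ell$. From the coefficients of $Y$ on that block, the policy forms
$$F_a=\frac1\ell\sum_j\bar\xi_j\,\frac{Z_{[j]}^*Y_{[j]}}{\|Z_{[j]}\|_F}.\tag{15}$$
Terms with $Z_{[j]}=0$ are omitted. The symmetric partial sums converge almost surely by Lemma 2. With $F$ the matrix whose rows are $F_a^\top$, the next feedback is
$$L^+=\arg\min_{L'\in\mathcal S}\big\|(L'-L)\Omega^{1/2}+L\widehat\Sigma\Omega^{-1/2}+F\big\|_F.\tag{16}$$

> **Algorithm 1: Matched-Spectrum Policy**
>
> Choose any $L_0\in\mathcal S$. For $n=0,1,\dots$, put $L=L_n$ and $\ell=\ell_n=2^{n+3}m\Lambda$, and do the following.
>
> 1. *Record.* Apply $U=LX$ for time $\ell^2+\ell$ and compute (13).
> 2. *Probe.* For $a=1,\dots,m$, draw fresh phases, apply $U=LX+v\mathbf e_a$ for time $\ell$, and compute (15).
> 3. *Rest.* Apply $U=LX$ for time $\ell$.
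> 4. *Update.* Set $L_{n+1}=L^+$ according to (16).

The amplitudes in (14) make every weight in (15) a matrix of norm at most one. Hence the measurement error depends on the total energy of the disturbance, regardless of how many coordinates or frequencies carry it.

### B. Performance guarantees

**Theorem 4 (Regret of Algorithm 1).** Suppose that Assumption 1 and (11) hold, and that $\mathcal S$ is an oracle of size $\Lambda$. Then, in the original units, for all $T\ge\tau$ and $q\ge1$,
$$\|\mathcal R(T)\|_q\le c_q\Lambda^c\,J\min\big\{T,\ d_U\sqrt{\tau T}\big\}.$$
If $T$ lies in episode $n$, then also
$$\|\mathcal J_{L_n}-\mathcal J_\star\|_q\le c_q\Lambda^c\,Jd_U\sqrt{\tau/T}.$$

For the ball in Theorem 1, we have $\Lambda=1$. If $X_0=0$ and $J,\tau$ are tight up to constants, the expected regret is at most
$$c\,d_U\operatorname{tr}(CC^\top)\,\|P\|^{3/2}\sqrt T.$$
By comparison, the bound in [1] is asymptotic. It contains $\|P\|^6$, a quadratic function of the dimensions, the condition number of $CC^\top$, and $\log T$.

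The next result dispenses with the oracle.

**Theorem 5 (A stabilizing feedback suffices).** Let a stabilizing feedback $L_\circ$ be given, and let $C$ be arbitrary.

(i) Given $\kappa,\sigma$ satisfying (7) and a horizon $T\ge2$, some policy has
$$\mathbb E\mathcal R(T)\le\sigma^2\big[\kappa^c\,d_U\sqrt T+(\kappa d_U)^c\log T\big].$$

(ii) Some policy that uses no prior information besides $L_\circ$ has $\mathcal R(T)=o(\sqrt T\log^\varepsilon T)$ almost surely, for every $\varepsilon>0$.

Every element of the stabilization set of [1] supplies a stabilizing feedback. So part (ii) applies whenever [1, Thm. 4] does.

## VI. Optimality of the Regret Bound

**Theorem 6 (Lower bound).** Fix integers $m,r\ge1$, numbers $\sigma_1,\dots,\sigma_r>0$, and $T\ge1$. There is a finite family of systems with $m$ inputs, $d_X=2r(m+1)$, and $X_0=0$, having the following properties.

- The systems share $B$ and $C$. The nonzero eigenvalues of $CC^\top$ are $\sigma_1^2,\dots,\sigma_r^2$, each repeated twice.
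- Each has $\|P\|\le1$ and $\mathcal J_\star\le\operatorname{tr}(CC^\top)$.
- Their optimal feedbacks lie within $1/16$ of a common matrix.
- For every policy, one of the systems has
$$\mathbb E\mathcal R(T)\ge\tfrac12\operatorname{tr}(CC^\top)\Big(2^{-18}\min\{T/r,\ m\sqrt T\}-1\Big).$$

Consider all systems satisfying (11), with a given matrix within $1/16$ of $L_\star$. Taking $r=1$ and changing units, Theorems 4 and 6 show that the minimax expected regret over this class is
$$\Theta\big(J\min\{T,\ d_U\sqrt{\tau T}\}\big)\qquad\text{for all }T\ge c\tau,$$
with absolute constants on both sides.

Larger $r$ shows that the trace of $CC^\top$ is the right measure of the noise. For $m=1$ and $\sigma_k=1$, the regret at long horizons is of order $d_X\sqrt T$, although $\|C\|=1$ and $\|P\|\le1$. Thus the order $d_U\sqrt{d_XT}$ of [3] does not extend to our class.

## VII. Concluding Remarks

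Once a coarse feedback is available, the worst-case price of learning is determined by the number of inputs, the optimal cost, and the settling time. Neither identifiability nor a bound on the state dimension or the speed of the dynamics is required.

Some questions remain. Our policy uses continuous observations and infinite Fourier series, and we do not claim that the set in Theorem 2 is efficiently computable. With only a stabilizing feedback, our constants depend polynomially on $\|A\|$ and $\|B\|$, and we do not know whether this is necessary. It would also be useful to have one policy that keeps Theorem 4 and improves $d_X$ to $\sqrt{d_X}$ for well-conditioned systems with isotropic noise.

## Appendix A: Proof of Theorem 1 (Uniform margins)

In (3), take $x_0=0$ and $u=L_\star x+v$ with $v\in L^2$. This gives $\|H_\star\|_\infty\le1$, and hence $\|G_\star\|_\infty\le1$. Every $L$ in the ball has $\|\Delta_L\|\le1/8$, which proves the first claim.

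Now let $L$ belong to an oracle, and write $\Delta=\Delta_L$. We have
$$\det(sI-D_L)=\det(sI-D_\star)\det\big(I-\Delta(sI-D_\star)^{-1}B\big).$$
By the maximum principle, $\|\Delta(sI-D_\star)^{-1}B\|\le1/8$ for $\Re s\ge0$. So $D_L$ is stable. The identities $G_L=G_\star(I-\Delta G_\star)^{-1}$ and $H_L=H_\star(I-\Delta G_\star)^{-1}$ give the first two bounds in (5).

Let $x,x^\star$ be the noiseless trajectories under $L,L_\star$ from a common $x_0$. Then $x=x^\star+g_\star*(\Delta x)$, so
$$\|\Delta x\|_{L^2}\le\tfrac87\|\Delta x^\star\|_{L^2}\le\tfrac87\Lambda V(x_0)^{1/2}.$$
Together with (4), this proves the last part of (5).

Finally, let $X,X',X^\star$ be the stationary states under $L,L',L_\star$, driven by one two-sided Brownian motion, and put $\Delta'=\Delta_{L'}$. Again $X=X^\star+g_\star*(\Delta X)$, and similarly for $X'$. Subtracting gives
$$\Delta'X'=\Delta'X+(\Delta'g_\star)*(\Delta'X'-\Delta X).$$
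Taking root mean squares yields
$$\mathcal E(L')\le\|\Delta'\Sigma_L^{1/2}\|_F+\tfrac18\big(\mathcal E(L')+\mathcal E(L)\big),$$
which is (6). ∎

## Appendix B: Proof of Theorem 2 (Learning an oracle)

Scale the state so that $\sigma=1$. In this appendix, $\lesssim$ hides a factor $(\kappa m)^c$.

Let $\mathcal M$ be the set of pairs $(A',B')$ that are stabilized by $L_\circ$ and obey the norm bounds in (7). Primes denote the quantities of such a model, and $L'$ its optimal feedback. We have $P'\preceq P'_{L_\circ}\preceq\kappa I$, so $\|L'\|\le\kappa^2$. The Riccati equation, evaluated at a unit eigenvector of $P'$ with eigenvalue $\mu$, gives $1\le(\mu\kappa)^2+2\mu\kappa$. Hence $P'\succeq I/(3\kappa)$.

By (2), the model's closed-loop matrix exponentials under $L_\circ$ and $L'$ therefore have norm at most $2\kappa e^{-t/(2\kappa)}$. For any $f$ with $\|f(t)\|_F\lesssim e^{-t/(2\kappa)}$, Hölder's inequality gives
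$$\|f\|_{L^1}\le\|f\|_{L^2}^{1/2}\Big(\int_0^\infty\|f\|_F^{2/3}dt\Big)^{3/4}\lesssim\|f\|_{L^2}^{1/2}.\tag{17}$$

*The experiment.* Let $h\in(0,1)$ and $b=h^{-1}\sqrt{\log(2/\delta)}$. Run $m$ blocks of length $1/h$ under $L_\circ$. During the first $h$ time units of block $a$, add the input $(b/h)\mathbf e_a$. Define $\widehat g(t)\mathbf e_a$ as the state at time $t$ of block $a$ divided by $b$, and as zero for $t>1/h$.

Compare $\widehat g$ with $g=g_{L_\circ}$ in $L^2$. There are three sources of error.

- The width of the pulses contributes $\lesssim\sqrt h$, since $g$ and its derivative are $\lesssim e^{-t/(2\kappa)}$.
- Truncation and the remains of earlier pulses contribute $\lesssim e^{-1/(2\kappa h)}\lesssim h$.
- The response to $X_0$ and $W$ is Gaussian, with expected squared $L^2$ norm $\lesssim1/h$. By Gaussian concentration, it contributes $\lesssim b^{-1}\sqrt{h^{-1}\log(2/\delta)}=\sqrt h$ with probability at least $1-\delta$.

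On this event, $\|\widehat g-g\|_{L^2}\le\epsilon:=(\kappa m)^c\sqrt h$. The expected cost and the final mean square are $\lesssim h^{-3}\log(2/\delta)$.

Return the closed convex hull of the optimal feedbacks of all models in $\mathcal M$ with $\|g'_{L_\circ}-\widehat g\|_{L^2}\le\epsilon$. If there is no such model, return $\{L_\circ\}$. On the above event, this set contains $L_\star$ and has diameter at most $2\kappa^2$. The condition $\|\Delta_LG_\star\|_\infty\le1/8$ is closed and convex in $L$. So it remains to verify it for the feedback $L'$ of one such model.

*Comparison of closed loops.* Put $g'=g'_{L_\circ}$. Then $\|g-g'\|_{L^2}\le2\epsilon$, and $\|g-g'\|_{L^1}\lesssim\sqrt\epsilon$ by (17). For any $L$, put $E=L-L_\circ$. Laplace transforms give the identity
$$g_L-g'_L=(\delta_0I+g_LE)*(g-g')*(\delta_0I+Eg'_L),$$
where $\delta_0$ is the unit point mass at zero.

Take $L=L'$, for which $\|g'_L\|_{L^1}\lesssim1$. On every finite interval, the identity gives $\|g_L-g'_L\|_{L^1}\lesssim\sqrt\epsilon\,(1+\|g_L\|_{L^1})$. For small enough $\epsilon$, it follows that $\|g_L\|_{L^1}\lesssim1$ on the whole half-line. Young's inequality now yields
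$$\|g_L-g'_L\|_{L^1}\lesssim\sqrt\epsilon,\qquad\|g_L-g'_L\|_{L^2}\lesssim\epsilon.\tag{18}$$
Exchanging the two systems proves (18) for $L=L_\star$ as well.

Let $\Phi(L)=\|K_Lg_L\|_{L^2}^2$, and define $\Phi'$ likewise. By (3), $\Phi(L)=\Phi(L_\star)+\|\Delta_Lg_L\|_{L^2}^2$ whenever $g_L\in L^2$. For the same reason, $\Phi'(L')\le\Phi'(L_\star)$. With $\Delta=\Delta_{L'}$, (18) therefore gives
$$\|\Delta g_{L'}\|_{L^2}^2\le|\Phi(L')-\Phi'(L')|+|\Phi'(L_\star)-\Phi(L_\star)|\lesssim\epsilon.$$
Hence $\|\Delta g'_{L'}\|_{L^2}\lesssim\sqrt\epsilon$. Applying (17) to this function, and then (18), we obtain $\|\Delta g_{L'}\|_{L^1}\lesssim\epsilon^{1/4}$.

Choose $h=(\kappa m)^{-c}$ so small that this last norm is at most $1/9$. Since $I-\Delta G_\star=(I+\Delta G_{L'})^{-1}$, we get $\|\Delta G_\star\|_\infty\le1/8$. ∎

## Appendix C: Proof of Theorem 3 (Policy improvement)

The frequency response of (10) is the convolution of $H_L^*$ with a Fejér kernel, which is a probability density. The gain bound thus follows from (5).

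Write $D=D_L$ and $\Delta=\Delta_L$. Exchanging the order of integration gives
$$\int_0^\ell\Big(1-\frac s\ell\Big)e^{D^\top s}K_L^\top K_Le^{Ds}ds=P_L-\frac1\ell\int_0^\ell e^{D^\top u}P_Le^{Du}du.$$
Also, $L+B^\top P_L=\Delta+B^\top(P_L-P)$. Using (4) and $\mathbb E[X_u\mid X_0]=e^{Du}X_0$, we obtain $M=\mathbb E[wX_0^\top]$, where
$$w=\int_0^\infty\big(\Delta g_L(u)\big)^\top\Delta X_u\,du-\frac1\ell\int_0^\ell\big(P_Lg_L(u)\big)^\top X_u\,du.$$

The first term has root mean square at most $\|\Delta G_L\|_\infty\mathcal E(L)\le\mathcal E(L)/7$. For the second, the Fourier transform of $P_Lg_L\mathbf 1_{[0,\ell]}$ is
$$P_L\big(I-e^{-\mathrm i\omega\ell}e^{D\ell}\big)G_L(\omega).$$
By (2), $\|P_Le^{D\ell}\|\le\|P_L\|$, so this transform has norm at most $\frac{16}7\|P_L\|$. Hence
$$\|w\|_2\le\mathcal E(L)/7+3\|P_L\|\sqrt{\mathcal J_L}/\ell.$$
The Cauchy–Schwarz inequality for $\langle M,\Theta\rangle=\mathbb E[w^\top\Theta X_0]$ completes the proof. ∎

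## Appendix D: Proof of Theorem 4 (Regret of Algorithm 1)

We work in the units of (12). Here $\lesssim$ hides a factor $c_q\Lambda^c$, and each moment bound is proved for all $q\ge1$.

Fix an episode, start its clock at zero, and write $L,\ell,D,K,\Delta,\Sigma$ for its quantities. Its length lies between $\ell^2$ and $2\ell^2$. Given the past, draw $\bar X_0\sim\mathcal N(0,\Sigma)$ independently of everything else. Let $\bar X$ be the resulting stationary solution under $L$, driven by the same $W$, and put $\bar Y=K\bar X$. Then
$$X_t=\bar X_t+e^{Dt}(X_0-\bar X_0)+x^v_t,\tag{19}$$
where $x^v$ is the response to the probes. Define
$$\beta=V_L(X_0-\bar X_0),\qquad\zeta=\|Z\|_{L^2}^2.$$
The middle term of (19), multiplied by $K$, has squared $L^2$ norm $\beta$. Each probe has squared $L^2$ norm $\ell\zeta$.

**Step 1: The state between episodes.** Suppose that a single probe leaves behind the state $x$. Then $V_L(x)$ is the part of its output energy released after it ends, so $V_L(x)\le(8/7)^2\ell\zeta$ by (5). Summing over probes with the decay (2), we have at the end of every block
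$$V_L(x^v)\le4\ell\zeta.\tag{20}$$

Since $\Omega\succeq\widehat\Sigma$, Bessel's inequality gives $\|Z(s)\|_F^2\le\ell^{-2}\int_0^{\ell^2}|Y_{t+s}|^2dt$. Hence
$$\ell\zeta\le2\int_0^{\ell^2+\ell}|\bar Y|^2dt+2\beta.$$
Let $V_n$ denote the value of $V(X)$ at the start of episode $n$. After the rest period, (2), (19), and (20) yield
$$V_{n+1}\le3V_L(\bar X_{\rm end})+24e^{-\ell}\int_0^{\ell^2+\ell}|\bar Y|^2dt+27e^{-\ell}\beta.$$
By (5), $\beta\le6\Lambda^2V_n+2V_L(\bar X_0)$. Since $\ell\ge8\Lambda$, we have $162\Lambda^2e^{-\ell}\le1/2$. The remaining terms have $q$-norm $\lesssim1$ by (12) and Gaussianity. Induction gives
$$\|V_n\|_q\lesssim1,\qquad\|\beta\|_q\lesssim1.\tag{21}$$

**Step 2: The energy of a probe.** Put $\eta=\|\widehat\Sigma-\Sigma\|_F$ and $\Gamma(s)=Ke^{Ds}\Sigma$. Let $M$ be as in Theorem 3, and let
$$\widehat M=\ell^{-2}\int_0^{\ell^2}(\psi_t-\Delta X_t)X_t^\top dt.$$
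Each of $X_t$, $Y_{t+s}$, and $\psi_t-\Delta X_t$ is a filter of $Y$ with gain at most $3\Lambda$. Lemma 1, applied conditionally on the past, and (21) show that
$$\|\eta\|_q+\sup_{s\le\ell}\|\widehat\Gamma(s)-\Gamma(s)\|_q+\|\widehat M-M\|_q\lesssim1/\ell.\tag{22}$$
We have $\Sigma\preceq(1+\ell\eta)\Omega$ and $\|\Omega^{-1}\|\le\ell$. Together with (2), these imply
$$\zeta\le2(1+\ell\eta)\mathcal J_L+2\ell\int_0^\ell\|\widehat\Gamma(s)-\Gamma(s)\|_F^2\,ds.$$
By (22),
$$\|\zeta\|_q\lesssim1.\tag{23}$$

**Step 3: The measurement error.** On block $a$, write $Y=(Kg_L\mathbf e_a)*v+\nu$. The signal $\nu$ is the response to the block's initial state and to $W$. The pair $(Z,\nu)$ is independent of that block's phases. By (19) and (20),
$$\|\nu\|_{L^2}^2\le3\int_{\rm block}|\bar Y|^2dt+3\beta+12\ell\zeta,$$
and the right side has $q$-norm $\lesssim\ell$.

Since $\|KG_L\|_\infty\le\|H_L\|_\infty+1\le3$, Lemma 2 applies conditionally on the past, $Z$, and $\nu$. It shows that each row of $\Xi=F-F^\circ$ has $q$-norm $\lesssim\ell^{-1/2}$. Therefore
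$$\big\|\,\|\Xi\|_F^2\,\big\|_q\lesssim m/\ell.\tag{24}$$

**Step 4: Contraction.** By (10) and (13),
$$L\widehat\Sigma\Omega^{-1/2}+F=(\Delta\widehat\Sigma+\widehat M)\Omega^{-1/2}+\Xi.$$
Put $\Delta^+=L^+-L_\star$. The optimality condition for (16), tested at $L_\star\in\mathcal S$, reads
$$\|\Delta^+\Omega^{1/2}\|_F^2\le-\langle\widehat M,\Delta^+\rangle+\ell^{-1}\langle\Delta,\Delta^+\rangle-\langle\Xi,\Delta^+\Omega^{1/2}\rangle.$$
The last term is at most $\frac12\|\Xi\|_F^2+\frac12\|\Delta^+\Omega^{1/2}\|_F^2$. Both $\Delta$ and $\Delta^+$ have Frobenius norm at most $\sqrt m\Lambda$.

Set $y=\|\Delta^+\Sigma^{1/2}\|_F$, so that $y^2\le\|\Delta^+\Omega^{1/2}\|_F^2+m\Lambda^2\eta$. Theorem 3 now gives
$$y^2\le2y\Big(\frac{\mathcal E(L)}7+\frac{3\sqrt{\mathcal J_L}}\ell\Big)+\rho,$$
where
$$\rho=m\Lambda^2(\eta+2/\ell)+2\sqrt m\Lambda\|\widehat M-M\|_F+\|\Xi\|_F^2.$$
Thus $y\le\frac27\mathcal E(L)+6\sqrt{\mathcal J_L}/\ell+\sqrt\rho$. Inserting this in (6), we obtain
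$$\mathcal E(L^+)\le\tfrac{23}{49}\mathcal E(L)+7\sqrt{\mathcal J_L}/\ell+\tfrac87\sqrt\rho.$$
By (22) and (24), $\|\rho\|_q\lesssim m/\ell$. Moreover, $\ell_n$ doubles, $23/49<1/2$, and $\mathcal E(L_0)\lesssim\sqrt{m/\ell_0}$. Induction gives
$$\|\mathcal E(L_n)\|_q\lesssim\sqrt{m/\ell_n}.\tag{25}$$
Episode $n$ ends before time $3\ell_n^2$, so (25) proves the second claim of the theorem.

**Step 5: Regret.** By (19) and (5), the increment of $\alpha$ over an episode is at most
$$3\int|\Delta\bar X|^2dt+3\Lambda^2\beta+3(8/7)^2m\ell\zeta.$$
Given the past, $\Delta\bar X_t$ is Gaussian with mean square $\mathcal E(L)^2$. By (21), (23), and (25), the increment therefore has $q$-norm $\lesssim m\ell$.

If $T\ge\ell_0^2$ lies in episode $n$, then $T\ge\ell_n^2/4$. Summing over episodes gives $\|\alpha_T\|_q\lesssim m\sqrt T\le T$. If $T<\ell_0^2$, no probe has been applied, so $\|\alpha_T\|_q\lesssim1+T$, and in this case $T\lesssim m\sqrt T$. In both cases,
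$$\|\alpha_T\|_q\lesssim1+\min\{T,m\sqrt T\}.\tag{26}$$
By (9), the bounds following it, and the Burkholder–Davis–Gundy inequality, $\|\mathcal R(T)\|_q$ obeys the same bound.

The additive constant can be dropped for $T\ge1/(3\Lambda^2)$, which is $T\ge\tau$ in the original units. Returning to those units multiplies times by $3\Lambda^2\tau$ and regret by $3\Lambda^2\tau J$. ∎

## Appendix E: Proof of Theorem 5 (A stabilizing feedback suffices)

A *wait at level $b$* applies $L_\circ$ until $|X|\le b$. It ends almost surely, because a stable linear diffusion visits every neighborhood of the origin. If $b^2\ge2\mathcal J_{L_\circ}$, the running cost during the wait is at least $2\mathcal J_{L_\circ}$. Itô's formula then bounds the expected cost of a wait started at $x$ by $2V_{L_\circ}(x)$.

We also use that increments of $\alpha$ are at most $1+\|L_\star\|^2$ times increments of the cost.

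**(i)** Scale so that $\sigma=1$. If $T<\kappa$, apply $L_\circ$ throughout. Otherwise, use three stages.

1. Run the experiment of Theorem 2 with $\delta=T^{-6}$.
2. Wait at level $\kappa$.
3. Run Algorithm 1 with $\Lambda=2\kappa^2$, $\tau=\kappa$, and $J=\kappa^2$. If the cost accumulated in this stage reaches $T^2$, switch to $L_\circ$ permanently.

Fallbacks of this kind are also used in [9], [17]. The first two stages have expected cost at most $(\kappa m)^c\log T$. Since $\alpha$ is nondecreasing, we may analyze the third stage over a full duration $T$. Conditions (11) hold at its start.

If the returned set is an oracle and no switch occurs, (26) bounds the contribution to $\mathbb E\alpha$ by $\kappa^cm\sqrt T$. With a valid oracle, (8) and (26) also show that the cost of the unswitched algorithm has $6$-norm at most $\kappa^cT$. By Markov's inequality, the event that the oracle is invalid or a switch occurs has probability at most $\kappa^cT^{-6}$.

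In every case, the cost before a switch is at most $T^2$. By (1), the state at a switch has norm at most
$$\kappa+\kappa\sqrt{2T^3}+\sup_{t\le T}|CW_t|,$$
where $W$ is restarted with the stage. So the cost of the stage has $2$-norm at most $\kappa^cT^3$. By Cauchy–Schwarz, the exceptional event contributes at most $\kappa^c$. Taking expectations in (9) proves (i).

**(ii)** Put $\kappa_k=2+\log k$. Phase $k=1,2,\dots$ has four steps.

1. Wait at level $\kappa_k$.
2. Run the experiment with $\kappa=\kappa_k$, $\sigma=2\kappa_k$, and $\delta=(k+1)^{-2}$.
3. Wait at level $\kappa_k$.
4. Restart Algorithm 1 with $\Lambda=2\kappa_k^2$, $\tau=\kappa_k$, and $J=\kappa_k^2$. Stop it at the first end of an episode after it has run for time $2^k$.

Below, constants may depend on the system. For all large $k$, (7) and (11) hold where they are needed, and step 4 lasts $O(2^k)$. By Borel–Cantelli, almost surely only finitely many of the returned sets fail to be oracles.

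On the event that phase $k-1$ had an oracle, steps 1–3 of phase $k$ have expected cost $O(k)$. This follows from (21), Theorem 2, and the bound on waits. So their cost is $O(k^3)$ almost surely.

On the event that phase $k$ has an oracle, (26) bounds the $q$-norm of the increment of $\alpha$ in step 4 by $O(2^{k/2}\kappa_k^c)$. Markov's inequality with $q>1/\varepsilon$ and Borel–Cantelli make this increment $O(2^{k/2}k^\varepsilon)$ almost surely.

Phase $k\ge2$ starts after time $2^{k-1}$. Hence $\alpha_T=O(\sqrt T\log^\varepsilon T)$ for every $\varepsilon>0$. Finally, almost surely $|X_T^\star|^2=O(\log T)$, and $N_T=O(1+\alpha_T)$ by the martingale strong law. Identity (9) gives the claim. ∎

## Appendix F: Proof of Theorem 6 (Lower bound)

Hiding the signs of weak input couplings is an idea from [3], [4]. We place independent copies of this difficulty at different frequencies, so that each must be explored separately.

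*The family.* Identify $\mathbb C$ with $\mathbb R^2$. For $k=1,\dots,r$, the state has components $f_k\in\mathbb C^m$ and $z_k\in\mathbb C$, with
$$df_k=\big((\mathrm ik-1)f_k+U\big)dt,\qquad dz_k=\big((\mathrm ik-1)z_k+\theta_k^\top f_k\big)dt+\sigma_k\,dW_k.$$
The $W_k$ are independent standard planar Brownian motions. The unknown parameters are $\theta_k\in\{\pm\epsilon\}^m$, where
$$\epsilon^2=2^{-10}\min\{T^{-1/2},\,1/(mr)\}.$$
Put $s=\sum_k\sigma_k^2=\frac12\operatorname{tr}(CC^\top)$.

We have $A(0)+A(0)^\top=-2I$ and $\|A(\theta)-A(0)\|=\epsilon\sqrt m\le1/32$. So $A(\theta)+A(\theta)^\top\preceq-I$, and comparison with the zero input gives $P(\theta)\preceq I$.

Put $b=2\epsilon\sqrt m$. Using $P(0)$ as a Lyapunov matrix for the feedback $L_\star(0)$ on system $\theta$ gives $(1-b)P(\theta)\preceq P(0)$. The same holds with the two systems exchanged. Hence $\|P(\theta)-P(0)\|\le b$. Since $\|B\|=\sqrt r$, we get $\|L_\star(\theta)-L_\star(0)\|\le b\sqrt r\le1/16$.

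*The benefit of knowing $\theta$.* Write $z_k=z_k^0+\theta_k^\top\phi_k$, where $z_k^0$ is the response to the noise alone and $\dot\phi_k=(\mathrm ik-1)\phi_k+f_k$. Consider, in stationarity, the input $U=-\gamma\sum_k\theta_k\Re z_k^0$ with $\gamma=1/32$. Direct calculation gives
$$\mathbb E|z_k^0|^2=\sigma_k^2,\qquad\mathbb E|U|^2=\tfrac12\gamma^2m\epsilon^2s,\qquad\mathbb E\,\Re\big(\overline{z_k^0}\,\theta_k^\top\phi_k\big)=-\tfrac18\gamma m\epsilon^2\sigma_k^2.$$
For every $\omega$, we have $\sum_k(1+(\omega-k)^2)^{-1}\le5$. Therefore $\sum_k\mathbb E|\phi_k|^2\le\sum_k\mathbb E|f_k|^2\le5\,\mathbb E|U|^2$. The average cost of this input bounds the optimal one:
$$\mathcal J_\star\le s-\tfrac14\gamma m\epsilon^2s+8\,\mathbb E|U|^2=s\big(1-m\epsilon^2/256\big).\tag{27}$$
Since $X_0=0$, the expected cost of the optimal policy up to time $T$ is at most $\mathcal J_\star T$.

*The cost without this knowledge.* Draw all signs independently and uniformly, and fix any policy. We may assume that its expected cost on $[0,T]$ is finite. Fix $k$ and drop this index. Let $\widehat\theta_t$ be the conditional mean of $\theta=\theta_k$, given the observations up to time $t$ and the policy's randomization. Put $E=\mathbb E\int_0^T|f|^2dt$.

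Fix all signs except that of coordinate $a$ of $\theta$, and let $p_\pm$ be densities of the two laws of the data. By Girsanov's theorem, their Kullback–Leibler divergences are at most $2\epsilon^2\sigma^{-2}\mathbb E_\pm\int_0^T|f_a|^2dt$. The posterior mean of that coordinate has mean square
$$\frac{\epsilon^2}2\int\frac{(p_+-p_-)^2}{p_++p_-}\le\epsilon^2\int(\sqrt{p_+}-\sqrt{p_-})^2,$$
and the last integral is at most either divergence. Jensen's inequality removes the conditioning on the other signs. Summing over $a$ and applying Doob's inequality, we obtain
$$\mathbb E\sup_{t\le T}|\widehat\theta_t|^2\le8\epsilon^4E/\sigma^2.\tag{28}$$

The variable $I_0=\int_0^T|z^0|^2dt$ has mean at most $\sigma^2T$ and variance at most $\sigma^4T$. Hence $\mathbb E(I_0-2\sigma^2T)_+\le\sigma^2$. We also have $|\widehat\theta_t|^2\le m\epsilon^2$ and
$$\int_0^T|z|^2dt\le2I_0+2m\epsilon^2\int_0^T|f|^2dt.$$
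Together with (28), these bounds give
$$\mathbb E\int_0^T|z|^2|\widehat\theta_t|^2dt\le(32\epsilon^4T+2m^2\epsilon^4)E+2m\epsilon^2\sigma^2\le E+\sigma^2.\tag{29}$$

Apply Itô's formula to $\frac12\chi(t)|z_t|^2$, where $\chi(t)=1-e^{-2(T-t)}$. Since $z$ and $f$ are observed, $\theta$ may be replaced by $\widehat\theta_t$ inside the expectation. Using (29),
$$\begin{aligned}\mathbb E\int_0^T|z|^2dt&=\sigma^2\int_0^T\chi\,dt+\mathbb E\int_0^T\chi\,\Re\big(\bar z\,\widehat\theta_t^\top f\big)dt\\&\ge\sigma^2\big(T-\tfrac12\big)-\tfrac12E-\tfrac12(E+\sigma^2).\end{aligned}$$
Thus $\mathbb E\int_0^T(|z|^2+|f|^2)dt\ge\sigma^2(T-1)$.

Summing over $k$ and using (27), the regret averaged over the family is at least $s(m\epsilon^2T/256-1)$. Some member attains at least this average, which is the stated bound. ∎

## Appendix G: Auxiliary Lemmas

Both lemmas use hypercontractivity [18], [19]. If $\xi$ is a polynomial of degree at most two in jointly Gaussian variables, or in independent symmetric signs, then $\|\xi\|_q\le(q-1)\|\xi\|_2$ for $q\ge2$. The inequality extends to mean-square limits, and to vectors by Minkowski's inequality.

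### A. Empirical covariances of filtered trajectories

**Lemma 1.** Let $L$ be stabilizing with $\|P_L\|\le1$, and let $\ell\ge1$. Let $X,\bar X$ solve (1) under $L$ with the same noise, where $\bar X$ is stationary, and put $\beta=V_L(X_0-\bar X_0)$. Let
$$w_t=\int_{[0,\ell]}\mu(ds)\,K_LX_{t+s}$$
for a deterministic finite matrix measure $\mu$ of gain at most $b$, and define $\bar w$ likewise. Then
$$\Big\|\ell^{-2}\int_0^{\ell^2}w_tX_t^\top dt-\mathbb E[\bar w_0\bar X_0^\top]\Big\|_q\le\frac{c_qb\,(\mathcal J_L+\|\beta\|_q)}\ell.$$

*Proof.* First take $X=\bar X$, and put $\bar Y=K_L\bar X$ and $\Psi(u)=\mathbb E[\bar w_u\bar X_0^\top]$. By the Gaussian fourth-moment formula, the mean square of the error is at most
$$\ell^{-2}\int_{\mathbb R}\Big(|\mathbb E\bar w_u^\top\bar w_0|\,|\mathbb E\bar X_u^\top\bar X_0|+\|\Psi(u)\|_F\|\Psi(-u)\|_F\Big)du.$$
By (2) and Cauchy–Schwarz, both $|\mathbb E\bar X_u^\top\bar X_0|$ and $\|\mathbb E\bar Y_u\bar X_0^\top\|_F$ are at most $\mathcal J_Le^{-|u|/2}$. Moreover, $\mathbb E|\bar w_0|^2\le b^2\mathcal J_L$. The function $\Psi$ is the image of $u\mapsto\mathbb E\bar Y_u\bar X_0^\top$ under the filter, so $\|\Psi\|_{L^2}^2\le2b^2\mathcal J_L^2$. The display is therefore at most $6b^2\mathcal J_L^2/\ell^2$. Hypercontractivity gives the other moments.

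In general, $\|K_L(X-\bar X)\|_{L^2}^2\le\beta$. Replacing $\bar X$ by $X$ changes the empirical matrix by at most
$$b\ell^{-2}\big(2\sqrt\beta\,\|\bar Y\|_{L^2}+\beta\big)\le b\big(2\beta/\ell+\|\bar Y\|_{L^2}^2/\ell^3\big),$$
with norms over $[0,\ell^2+\ell]$. The $q$-norm of $\|\bar Y\|_{L^2}^2$ is at most $c_q\ell^2\mathcal J_L$, which completes the proof. ∎

### B. Accuracy of a matched probe

**Lemma 2.** On $[0,\ell]$, fix real deterministic functions: a matrix function $Z\in L^2$, a vector function $\nu\in L^2$, and a continuously differentiable vector function $h$. Let $v$ be given by (14), and put $Y=h*v+\nu$. Then (15) converges almost surely. If convolution with $h$ has norm at most $3$ on $L^2[0,\ell]$, then
$$\Big\|F_a-\int_0^\ell(1-s/\ell)Z(s)^\top h(s)\,ds\Big\|_q\le c_q\Big(\frac{\|Z\|_{L^2}}{\sqrt\ell}+\frac{\|\nu\|_{L^2}}\ell\Big).$$

*Proof.* Put $O_j=Z_{[j]}^*/\|Z_{[j]}\|_F$, or $O_j=0$ if $Z_{[j]}=0$. Then $\|O_j\|_F\le1$.

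The function $h*v$ vanishes at zero and has a square-integrable derivative. Integration by parts gives $(h*v)_{[j]}=u/j+u_j$, where the vector $u$ does not depend on $j$ and $\sum_j|u_j|<\infty$. After pairing $j$ with $-j$, the series $\sum_j\bar\xi_jO_j/j$ and $\sum_j\bar\xi_jO_j\nu_{[j]}$ have independent centered terms with summable variances. Hence (15) converges almost surely.

Put $h_{jk}=(h*\varphi_k)_{[j]}$. Then $\sum_j|h_{jk}|^2\le9$ for each $k$, and
$$F_a=\frac1{\sqrt\ell}\sum_jZ_{[j]}^*h_{jj}+\frac1\ell\sum_j\bar\xi_jO_j\nu_{[j]}+\frac1{\sqrt\ell}\sum_{j\ne k}\bar\xi_j\xi_k\|Z_{[k]}\|_F\,O_jh_{jk}.$$

Exchanging the order of integration shows that $h_{jj}/\sqrt\ell$ is the $j$-th coefficient of $(1-s/\ell)h(s)$. By Parseval's identity, the first sum is the integral in the statement.

The phases are orthonormal, so the second sum has mean square at most $\|\nu\|_{L^2}^2/\ell^2$.

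In the third sum, each variable $\bar\xi_j\xi_k$ is centered and is correlated with that of only one other index pair. This pair is $(-k,-j)$ if $k\ne-j$, and $(k,j)$ otherwise. So the third sum has mean square at most
$$\frac2\ell\sum_{j,k}\|Z_{[k]}\|_F^2|h_{jk}|^2\le\frac{18\|Z\|_{L^2}^2}\ell.$$
Both random sums are mean-square limits of polynomials of degree at most two in independent signs. Hypercontractivity completes the proof. ∎
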